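# NONLINEAR PRINCIPAL COMPONENTS OF LOG-CONCAVE RANDOM VECTORS. A NECESSARY AND SUFFICIENT CONDITION FOR EXISTENCE

Claude

*Autonomous unpublished manuscript*

Let $\mathbf X$ have a log-concave density on $\mathbf R^n$, and let $R$ be the radius of the largest open ball about the origin on which its moment generating function is finite. We determine exactly when $\mathbf X$ has an infinite sequence of nonlinear principal components. This happens if and only if either $R=\infty$ or, in some direction in which the moment generating function blows up at distance $R$, an ordinary differential equation built from the marginal density is oscillatory. No smoothness is assumed. When a certain index of the singularity exists, the threshold for oscillation is $1/2$; finite indices also give the rate at which the variances approach their limit $4/R^2$. The essential spectrum of the Green operator is shown to be $[0,4/R^2]$. Finally, the existence criterion is extended to uniform distributions on horns with a Lipschitz, log-concave profile.

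*Key words and phrases.* Nonlinear principal components, moment generating function, log-concave density, essential spectrum, oscillation.

## 1. Introduction

Let $\mathbf X$ be an absolutely continuous random vector (r.v.) in $\mathbf R^n$. Its linear principal components maximize the variance among linear functions with unit gradient. Salinelli (1998) posed the same problem in a Sobolev space:

$$\begin{aligned}&\text{maximize}&&\mathbf E\,u(\mathbf X)^2,\\&\text{subject to}&&\mathbf E|\nabla u(\mathbf X)|^2=1,\quad \mathbf E\,u(\mathbf X)=0,\quad \mathbf E\,u(\mathbf X)\varphi_j(\mathbf X)=0\ \ (j<k).\end{aligned}\tag{1}$$

A solution $\varphi_k$ defines the $k$th *nonlinear principal component* (NLPC). Unlike its linear counterpart, problem (1) may have no solution.

Salinelli obtained existence from the compactness of the Sobolev imbedding. For uniform distributions on horn-shaped domains, building on Adams and Fournier (1971) and Berger (1991), he related compactness to the finiteness on all of $\mathbf R^n$ of the moment generating function (m.g.f.) $\psi(t)=\mathbf Ee^{\langle t,\mathbf X\rangle}$.

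Chen, Hansen and Scheinkman (2009) gave sufficient conditions for existence for smooth densities with unbounded support, again through compactness. Goia and Salinelli (2010) studied real random variables. Klartag and Putterman (2023, Appendix A) proved that the spectrum is discrete for a log-concave density $e^{-V}$ with $V(x)/|x|\to\infty$, which is the case of an everywhere finite m.g.f. For log-concave densities, the value of (1) with $k=1$ is now known to be within a universal factor of the first linear variance [see Bizeul, Klartag and Lehec (2026)], but this does not decide whether it is attained.

In this paper we solve the existence problem for all log-concave densities, with or without compactness. Let $R$ be the distance from the origin to the set where $\psi=\infty$. When $R<\infty$, call a unit vector $\theta$ *critical* if $\psi(R\theta)=\infty$, and let $f_\theta$ be the density of $\langle\theta,\mathbf X\rangle$. Our main result, Theorem 5, states that in this case all the NLPCs exist if and only if

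$$v''+\frac R2\Big(R+\frac{f_\theta'}{f_\theta}\Big)v=0$$

is oscillatory at $+\infty$ for some critical $\theta$. Thus the $n$-dimensional question is decided by one-dimensional marginals, borderline cases included. Global finiteness of $\psi$ characterizes the *completeness* of the NLPCs. Their *existence* requires much less: it can fail only if $\psi$ grows like a simple pole in every critical direction.

For $n=1$ the question belongs to classical oscillation theory [Hille (1948), Hartman (1964)], and the value $R^2/4$ is familiar from the bound of Brooks (1984) on the essential spectrum. To our knowledge the criterion is new for $n\ge2$. Its proof uses conical localization, as in the many-body problem [Sigal (1982)], and the local form of Prékopa's theorem due to Ball, Barthe and Naor (2003). The latter shows that the sections of the density deform too slowly to alter the answer given by the marginal.

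Section 2 identifies the essential spectrum and states the criterion, whose proof is completed in Section 3. Section 4 turns it into a test on the m.g.f. and gives two examples. Section 5 treats uniform distributions on unbounded domains.

## 2. Definition and existence of NLPCs

Let $\mathbf X$ have law $\mu$, concentrated on a domain $\Omega$ on which its density $f$ is positive and continuous. Let $H^1=H^1(\mu)$ be the space of $u\in\mathscr L^2(\mu)$ whose weak gradient on $\Omega$ is in $\mathscr L^2(\mu)$. Let $L\ge0$ be the self-adjoint operator associated with the form $\mathbf E|\nabla u|^2$ on $H^1$.

All the laws considered below satisfy a Poincaré inequality. Hence the centered functions in $H^1$ form a Hilbert space $\dot H^1$ with squared norm $\mathbf E|\nabla u|^2$, on which the *Green operator* $G=L^{-1}$ is bounded.

**DEFINITION 1.** We say that $\mathbf X$ *admits all its NLPCs* if problems (1) have successive solutions $\varphi_1,\varphi_2,\ldots\in\dot H^1$.

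Whether or not this happens, put

$$\lambda_k^*=\sup_{\substack{E\subset\dot H^1\\ \dim E=k}}\ \inf_{0\ne u\in E}\frac{\mathbf Eu^2}{\mathbf E|\nabla u|^2},\qquad \lambda_\infty^*=\lim_k\lambda^*_k .$$

By the min–max principle, $\lambda^*_\infty$ is the top of the essential spectrum of $G$. If $\lambda_k^*>\lambda_\infty^*$, then $\varphi_1,\dots,\varphi_k$ exist. Whenever they exist, they are orthogonal eigenfunctions of $G$ with variances $\lambda_1^*,\dots,\lambda_k^*$.

Until Section 5 we assume that $f=e^{-V}$, with $V\colon\mathbf R^n\to(-\infty,+\infty]$ convex and lower semicontinuous. The letters $c,C$ denote positive constants that may depend on the law. We use three known results.

(a) A log-concave law has Poincaré constant at most a universal multiple of its second moment [Bobkov (1999)].

(b) $C_c^\infty(\mathbf R^n)$ is dense in $H^1(\mu)$ [Barthe and Klartag (2020), Appendix].

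(c) Let $\tilde\mu$ be the law of $\tilde{\mathbf X}=\mathbf X+\mathbf Z$, with $\mathbf Z$ an independent standard normal r.v. The map $u\mapsto\mathbf E(u(\mathbf X)\mid\tilde{\mathbf X}=\cdot\,)$ is injective from $H^1(\mu)$ to $H^1(\tilde\mu)$ and does not increase the quotient $\mathbf E|\nabla u|^2/\mathbf Eu^2$ [Klartag and Putterman (2023), Theorem 2.4 and the proof of Theorem 1.1].

The density of $\tilde{\mathbf X}$ is $e^{-\tilde V}$, with $\tilde V$ smooth and $0\le\nabla^2\tilde V\le I$.

The phrase *under finitely many conditions* will mean on the common kernel of finitely many continuous linear functionals on $H^1$. By (b), the elements of $C_c^\infty$ in such a kernel are dense in it.

The set $D=\{\psi<\infty\}$ is convex, open and contains $0$, and it is the same for $\mathbf X$ and $\tilde{\mathbf X}$. Let $R=\operatorname{dist}(0,\mathbf R^n\setminus D)$ and let $\mathscr C$ be the compact set of critical directions, empty if $R=\infty$. For $\theta\in\mathscr C$ write $x=s\theta+y$ with $y\perp\theta$, and set

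$$g_\theta(s)=e^{Rs}f_\theta(s),\qquad q_\theta=g_\theta'/g_\theta,\qquad A_\theta=\lim_{s\to\infty}g_\theta(s).$$

Here $q_\theta$ is defined for large $s$, using right derivatives. We drop the index $\theta$ when it is fixed.

**LEMMA 2.** *Let $\sigma$ be the support function of $D$.*

(i) *$\sigma$ is the recession function of $V$. On the unit sphere $\sigma\ge R$, and if $R<\infty$ equality holds exactly on $\mathscr C$.*

(ii) *If $\theta\in\mathscr C$, then $e^{Rs}f(s,y)$ is nondecreasing in $s$. The function $g$ is log-concave and nondecreasing, and $q$ is nonincreasing with limit $0$.*

(iii) *If moreover $A<\infty$, then $e^{Rs}f(s,y)\le Ce^{-c|y|}$ and $\theta$ is isolated in $\mathscr C$.*

PROOF. (i) A point $t$ is in $D$ exactly when $V-\langle t,\cdot\rangle$ has bounded level sets. So $D$ is the interior of the domain of the conjugate of $V$, and $\sigma$ is the recession function [Rockafellar (1970), Theorem 13.3 and Corollary 14.2.2]. Since $D$ contains the open ball of radius $R$, we have $\sigma\ge R$. If $\sigma(\theta)=R$, then $R\theta\notin D$ because $D$ is open. Conversely, if $R\theta\notin D$, a hyperplane supporting $D$ at $R\theta$ also supports the ball. Its normal is therefore $\theta$, and $\sigma(\theta)=R$.

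(ii) By (i), $V(x+s\theta)\le V(x)+Rs$ for $s\ge0$. This gives the monotonicity in $s$, and Prékopa's theorem gives the log-concavity of $g$. If $q$ had a positive limit, $\psi(t\theta)$ would be infinite for some $t\in(0,R)$.

(iii) The increasing limit of $e^{Rs}f(s,\cdot)$ is log-concave and has integral $A\in(0,\infty)$, so it is bounded by $Ce^{-c|y|}$. Hence $V\ge Rs+c|y|-C$. A unit vector $v$ at angle $\alpha$ from $\theta$ then has $\sigma(v)\ge R\cos\alpha+c\sin\alpha$, which exceeds $R$ for small $\alpha>0$. □

**LEMMA 3.** *Let $\Gamma$ be a compact set of unit vectors on which $\sigma>\tau>0$. Let $K$ be the union of a ball and the cone over $\Gamma$, and let $J$ be a bounded function tending to $0$ at infinity. Under finitely many conditions, every $u\in C_c^\infty$ supported in $K$ satisfies*

$$\int|\nabla u|^2d\tilde\mu\ge\int(\tau^2/4+J)u^2d\tilde\mu .$$

PROOF. The open sets $\{v:\langle\nabla\tilde V(jv),v\rangle>\tau+1/j\}$ increase with $j$ and cover $\Gamma$. So the radial derivative of $\tilde V$ exceeds some $\tau'>\tau$ at all distant points of $K$. Put $\xi(x)=\frac12\tau'x(1+|x|^2)^{-1/2}$. Expanding $\int|\nabla u-u\xi|^2d\tilde\mu\ge0$ gives

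$$\int|\nabla u|^2d\tilde\mu\ge\int Uu^2d\tilde\mu,\qquad U=\langle\xi,\nabla\tilde V\rangle-\operatorname{div}\xi-|\xi|^2,$$

and $\liminf U\ge\tau'^2/4$ at infinity in $K$. Thus $(1-\delta)U\ge\tau^2/4+J-C\mathbf 1_B$ on $K$, for a small $\delta>0$ and a large ball $B$. By Rellich's theorem, $\delta\int_B|\nabla u|^2d\tilde\mu\ge C\int_Bu^2d\tilde\mu$ under finitely many conditions. □

**THEOREM 4.** *If $\mathbf X$ has a log-concave density, the essential spectrum of $G$ is $[0,4/R^2]$. In particular $\lambda^*_\infty=4/R^2$. The solutions of* (1) *form an orthonormal basis of $\dot H^1$ if and only if $R=\infty$.*

PROOF. Apply Lemma 3 with the whole sphere, $J=0$ and any $\tau<R$. Together with (c), this gives $\lambda^*_\infty\le4/R^2$. If $R=\infty$, then $G$ is compact and all the assertions follow.

Let $R<\infty$, $\theta\in\mathscr C$ and $\kappa\in\mathbf R$. For small $\varepsilon>0$ put $z=(R-\varepsilon)/2+i\kappa$, and let $u$ be the multiple of $e^{zs}$ for which $\nu=|u|^2\mu$ is a probability. For $\phi\in C_c^\infty$ and $b=\phi/u$,

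$$\mathbf E\langle\nabla u,\nabla\bar\phi\rangle-|z|^2\,\mathbf Eu\bar\phi=z\int\partial_s\bar b\,d\nu.\tag{2}$$

By Lemma 2(ii), the density $p$ of $\nu$ satisfies $p(x-h\theta)\le e^{\varepsilon h}p(x)$ for $h>0$. Hence $\|p(\cdot-h\theta)-p\|_1\le2(e^{\varepsilon h}-1)$, and $|\int\partial_sb_0\,d\nu|\le2\varepsilon\|b_0\|_\infty$ for bounded Lipschitz $b_0$. Truncating a real $b$ at $\pm N$ and using Chebyshev's inequality, we get

$$\Big|\int\partial_sb\,d\nu\Big|\le2\varepsilon N+N^{-1}\|b\|_{\mathscr L^2(\nu)}\|\nabla b\|_{\mathscr L^2(\nu)} .$$

Apply this to the real and imaginary parts of $b$, with $N=\varepsilon^{-1/2}\|\phi\|_{H^1}$. Since $\|b\|_{H^1(\nu)}\le C_\kappa\|\phi\|_{H^1}$, the modulus of (2) is at most $C_\kappa\sqrt\varepsilon\,\|\phi\|_{H^1}$. Letting $\varepsilon\to0$ shows that $L-R^2/4-\kappa^2$ is not an isomorphism of $H^1$ onto its dual. So the spectrum of $L$ contains $[R^2/4,\infty)$, and that of $G$ contains $[0,4/R^2]$.

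Finally, the solutions of (1) lie in the spectral subspace of $G$ for $[4/R^2,\infty)$, which is a proper closed subspace. □

We can now state the main result.

**THEOREM 5.** *Let $\mathbf X$ have a log-concave density, with $R<\infty$. The following statements are equivalent:*

(i) *$\mathbf X$ admits all its NLPCs;*

(ii) *$\lambda_k^*>4/R^2$ for every $k$;*

(iii) *for some $\theta\in\mathscr C$ the equation*

$$v''+\tfrac R2\,q_\theta\,v=0\tag{3}$$

*is oscillatory, that is, its solutions have arbitrarily large zeros;*

(iv) *for some $\theta\in\mathscr C$ the real random variable $\langle\theta,\mathbf X\rangle$ admits all its NLPCs.*

PROOF. Theorem 4 shows that (ii) implies (i). Once the first three statements are known to be equivalent, their case $n=1$ gives the equivalence of (iii) and (iv). Indeed, $\langle\theta,\mathbf X\rangle$ has the same radius $R$, and its critical directions correspond to $\mathscr C\cap\{\pm\theta\}$. We prove here that (iii) implies (ii), and in Section 3 that (i) implies (iii).

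Put $Q(u)=\mathbf E|\nabla u|^2-\frac{R^2}4\mathbf Eu^2$. Let $\mathscr A_S$ be the space of Lipschitz functions with compact support in $[S,\infty)$. For large $S$, $a\in\mathscr A_S$ and $u=e^{Rs/2}a(s)$, an integration by parts gives

$$Q(u)=Q_\theta(a):=\int\big(ga'^2-\tfrac R2g'a^2\big)\,ds.\tag{4}$$

We claim that, under (iii), $Q_\theta$ takes a negative value on every $\mathscr A_S$.

If $A=\infty$, then $\int^\infty q=\infty$. For $a=bg^{-1/2}$ we have

$$Q_\theta(a)\le2\int b'^2-\tfrac12\int q(R-q)b^2 .$$

This is negative when $b$ is a distant and sufficiently long trapezoid of height $1$.

Suppose that $A<\infty$ and $Q_\theta\ge0$ on $\mathscr A_S$. By Jacobi's criterion [Hartman (1964), Chapter XI], the equation $(gv')'+\frac R2g'v=0$ has a solution that is positive for large $s$. There $gv'$ is nonincreasing. It cannot take a negative value, for then $v'$ would stay below a negative constant. Hence $v''+\frac R2qv=-qv'\le0$. By Sturm's comparison theorem (3) is not oscillatory, a contradiction.

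The claim provides $k+1$ functions with disjoint supports and $Q<0$. Their span contains a $k$-dimensional subspace of $\dot H^1$, so $\lambda_k^*>4/R^2$. □

## 3. Reduction to the critical marginals

We first show that nonoscillation survives certain perturbations, however close (3) may be to oscillating. Fix $\theta\in\mathscr C$ and put

$$\mathscr E(a)=\int\big(a'^2-\tfrac R2qa^2\big)\,ds,\qquad \rho(s)=q(s/2)+s^{-5/2}.$$

**LEMMA 6.** *Suppose that* (3) *is not oscillatory. Then $q(s)=O(s^{-2})$ and $A<\infty$. Moreover, let $C_0>0$ and let $r$ be a nonincreasing $C^1$ function with $0\le r\le C_0\rho$ for large $s$. For $S$ large enough and all $a\in\mathscr A_S$,*

$$\mathscr E(a)-C_0\int\Big\{\Big(1-\frac gA+s\rho\Big)a'^2+\Big(\frac\rho s-r'\Big)a^2\Big\}ds\ \ge\ c\int\frac{a^2}{s^4}\,ds.\tag{5}$$

PROOF. Let $p$ be a solution of (3) that is positive on $[s_1,\infty)$, with $s_1>0$. It is concave, hence nondecreasing. For large $s$ we therefore have $p\le Cs$, $sp'\le2p$ and $p(s)\le3p(s/2)$. Integrating (3) gives $\int^\infty qp<\infty$, and so

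$$\int^\infty\rho p\,ds<\infty.\tag{6}$$

Since $(p'/p)'\le-\frac R2q$, we have $\frac R2\int_s^\infty q\le p'/p\le2/s$. As $q$ is monotone, this proves the first assertion.

For $a\in\mathscr A_S$ with $S>s_1$, we have $\mathscr E(a)=\int p^2((a/p)')^2$. The function $p\int_{s_1}^sp^{-2}$ is another nonnegative solution of (3), so it is at most $Cs$. The Cauchy–Schwarz inequality now yields

$$a(s)^2\le Cs\,p(s)\,\mathscr E(a),\tag{7}$$

with $C$ independent of $S$. In particular $\mathscr E(a)\ge c\int a^2s^{-4}$. It remains to show that the integral on the left of (5) is $o(1)\,\mathscr E(a)$ as $S\to\infty$.

For the terms in $a^2$ this follows from (6) and (7), because

$$\int^\infty(-r')sp\le C+\int^\infty r\,(sp)'\le C+3C_0\int^\infty\rho p<\infty .$$

For the term in $a'^2$, let $\kappa=1-g/A+s\rho$, which tends to $0$. From $a'=p(a/p)'+ap'/p$ and (7),

$$\int\kappa a'^2\le\Big(2\sup_{s\ge S}\kappa+C\int_S^\infty\kappa p'\Big)\mathscr E(a).$$

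The last integral converges, since $s\rho p'\le2\rho p$ and, by Fubini's theorem, $\int_{s_1}^\infty(1-g/A)p'\le\int_{s_1}^\infty qp$. □

In the next two lemmas we assume only that $q_\theta=O(s^{-2})$, so that $A_\theta<\infty$, and we work with $\tilde{\mathbf X}$. Write its density as $c_\theta e^{-Rs}F(s,y)$, where $c_\theta=Ae^{R^2/2}$ and $F=e^{-W}$. If $\gamma$ is the standard normal density on the line, then

$$M(s):=\int F(s,y)\,dy=\frac1A\int\gamma(s-R-t)\,g(t)\,dt .$$

The function $M$ is log-concave and increases to $1$. Put $r=M'/M$. Split the convolutions at $t=s/2$, and use $g'\le Aq(s/2)$ for $t\ge s/2$. For large $s$ this gives

$$|M-g/A|+|M'|+|M''|\le C\rho,\qquad 0\le r\le C\rho,\qquad0\le-r'\le C\rho.\tag{8}$$

Let $\mathbf E_s$ denote the mean with respect to the density $F(s,\cdot)/M(s)$, and let $m=-\partial_sW$, so that $\mathbf E_sm=r$. By Lemma 2 for $\tilde{\mathbf X}$ and the bound $0\le\nabla^2W\le I$,

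$$m\ge0,\qquad F\le Ce^{-c|y|},\qquad|\nabla W|\le C(1+|s|+|y|).\tag{9}$$

These bounds justify the differentiations and integrations by parts below. When $n=1$ the variable $y$ is absent, and the next lemma is not needed.

**LEMMA 7.** *Assume $q=O(s^{-2})$. Let $s$ be large, let $0<\eta<1$, and let $v(y)$ be smooth and vanish for $|y|\ge\eta s$. Put $a=\mathbf E_sv$, $w=v-a$ and $d^2=\mathbf E_s|\nabla_yv|^2$. Then, with $C$ independent of $s$ and $\eta$:*

(i) $\mathbf E_sw^2\le Cd^2$;

(ii) $\mathbf E_s(w^2m)\le C(\eta+1/s)\,d^2+C_\eta s^{-4}a^2$;

(iii) $(\mathbf E_s(wm))^2\le C(s^{-7/2}-r')\,d^2$.

PROOF. (i) The sections are log-concave, and by (9) their second moments are bounded. So (a) applies uniformly in $s$.

(ii) Since $W$ is convex and bounded below, $\langle\nabla W(x),x\rangle\ge W(x)-W(0)\ge-C$. Therefore

$$m\le\eta|\nabla_yW|+C/s\qquad\text{for }|y|\le\eta s .$$

An integration by parts gives

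$$\mathbf E_s(w^2|\nabla_yW|^2)=\mathbf E_s\big(2w\langle\nabla_yw,\nabla_yW\rangle+w^2\Delta_yW\big).$$

By (i), the Cauchy–Schwarz inequality and $\Delta_yW\le n$, this quantity is at most $Cd^2$. Hence so is $\mathbf E_s(w^2|\nabla_yW|)$, which settles the region $|y|\le\eta s$. Outside that region $w=-a$, and (9) gives the term $C_\eta s^{-4}a^2$.

(iii) We follow the computation of Ball, Barthe and Naor (2003); see also Cordero-Erausquin and Klartag (2012). Put $m_0=m-r$. Differentiating $\log M$ twice gives

$$-r'=\mathbf E_s\partial_s^2W-\mathbf E_sm_0^2.$$

Let $L_s=-\Delta_y+\langle\nabla_yW,\nabla_y\rangle$ and $\phi\in C_c^\infty(\theta^\perp)$. We have $\mathbf E_s(m_0L_s\phi)=-\mathbf E_s\langle\nabla_y\partial_sW,\nabla\phi\rangle$, and Bochner's identity reads

$$\mathbf E_s(L_s\phi)^2=\mathbf E_s\|\nabla^2\phi\|_{HS}^2+\mathbf E_s\langle\nabla_y^2W\,\nabla\phi,\nabla\phi\rangle .$$

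With $\xi=(1,\nabla\phi)$, these three formulas give

$$-r'+\mathbf E_s(m_0-L_s\phi)^2=\mathbf E_s\langle\nabla^2W\xi,\xi\rangle+\mathbf E_s\|\nabla^2\phi\|_{HS}^2\ge\mathbf E_s\|\nabla^2\phi\|_{HS}^2 .$$

Now $\mathbf E_s\nabla\phi=\mathbf E_s(yL_s\phi)$ and $\mathbf E_s(wL_s\phi)=\mathbf E_s\langle\nabla w,\nabla\phi\rangle$. Applying the Poincaré inequality to the components of $\nabla\phi$, we obtain

$$(\mathbf E_s(wL_s\phi))^2\le d^2\Big\{|\mathbf E_s(yL_s\phi)|^2+C\big(-r'+\mathbf E_s(m_0-L_s\phi)^2\big)\Big\}.$$

The operator $L_s$ is essentially self-adjoint on $C_c^\infty$, and its kernel consists of the constants. We may therefore let $L_s\phi$ tend to $m_0$ in mean square, and get

$$(\mathbf E_s(wm))^2\le d^2\big\{|\mathbf E_s(ym_0)|^2-Cr'\big\}.$$

Finally, split $\mathbf E_s(|y|m)$ at $|y|=s^{1/4}$. By (8) and (9),

$$|\mathbf E_s(ym_0)|\le s^{1/4}r+Cs^{-2}+Cr\le Cs^{-7/4}.\qquad\square$$

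Let $\tilde Q$ be the form $Q$ for the law $\tilde\mu$, and let $\|\cdot\|$ be the norm of $\mathscr L^2(\tilde\mu)$.

**LEMMA 8.** *Assume that $R<\infty$ and $q_\theta=O(s^{-2})$ for every $\theta\in\mathscr C$. Then $\mathscr C$ is finite, and there are $s_0$ and linear maps $u\mapsto a_\theta$ from $C_c^\infty(\mathbf R^n)$ to $\mathscr A_{s_0}$, continuous from $H^1(\tilde\mu)$ to $H^1_{\rm loc}(\mathbf R)$, with the following properties. First,*

$$P(u):=\sum_\theta\int M_\theta a_\theta^2\le\|u\|^2.$$

*Second, under finitely many conditions,*

$$\tilde Q(u)\ge c\big(\|u\|^2-P(u)\big)+\sum_{\theta\in\mathscr C}\mathscr F_\theta(a_\theta),\tag{10}$$

*where*

$$\mathscr F_\theta(a)=\int\Big\{(M-C\rho)a'^2-\Big[\tfrac R2M'+C\Big(\frac\rho s-r'+\mathbf 1_{\{s\le2s_0\}}\Big)\Big]a^2\Big\}ds$$

*and $M-C\rho\ge1/2$ on $[s_0,\infty)$.*

PROOF. By Lemma 2(iii), the compact set $\mathscr C$ is finite. Take $\eta$ so small that the cones $\{s>0,\ |y|\le\eta s\}$ around the critical directions are disjoint. Let $\alpha$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put

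$$\zeta_\theta=\alpha\Big(\frac s{s_0}\Big)\Big(1-\alpha\Big(\frac{2|y|}{\eta s}\Big)\Big),\qquad\chi_\theta=\sin\frac{\pi\zeta_\theta}2,\qquad\chi_0=\cos\Big(\frac\pi2\sum_\theta\zeta_\theta\Big).$$

The squares of the functions $\chi_j$, $j\in\mathscr C\cup\{0\}$, add up to $1$. With $u_j=\chi_ju$ and $J=\sum_j|\nabla\chi_j|^2$,

$$\tilde Q(u)=\sum_j\Big(\tilde Q(u_j)-\int Ju_j^2\,d\tilde\mu\Big).\tag{11}$$

Outside a ball, the directions in the support of $\chi_0$ lie in a compact set disjoint from $\mathscr C$. On that set $\sigma$, being lower semicontinuous, exceeds some $\tau>R$. By Lemma 3, the term $j=0$ is at least $c\|u_0\|^2$ under finitely many conditions.

For $j=\theta$ put $v=c_\theta^{1/2}e^{-Rs/2}u_\theta$. Define $a=a_\theta$, $w$ and $d$ on each section as in Lemma 7, and let $\ell=\mathbf E_s(wm)$. The continuity of $u\mapsto a_\theta$ is clear, since the support of $\chi_\theta$ is bounded when $s$ is. We have

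$$\|u_\theta\|^2=\int M(a^2+\mathbf E_sw^2)\,ds,\qquad\tilde Q(u_\theta)=\int M\,\mathbf E_s\big(|\nabla v|^2-\tfrac R2mv^2\big)\,ds .$$

Since $a'=\mathbf E_s\partial_sv+\ell$, we get $\mathbf E_s(\partial_sv)^2\ge a'^2-2a'\ell$. Also $\mathbf E_s(mv^2)=ra^2+2a\ell+\mathbf E_s(w^2m)$. Hence

$$\tilde Q(u_\theta)\ge\int M\Big\{a'^2-\tfrac R2ra^2+d^2-(2a'+Ra)\ell-\tfrac R2\mathbf E_s(w^2m)\Big\}ds .$$

By Lemma 7(iii) and (8),

$$|(2a'+Ra)\ell|\le\tfrac14d^2+C\rho a'^2+C(\rho/s-r')a^2 .$$

On the support of $\chi_\theta$ we have $J\le C_\eta s^{-2}$, and $J=0$ where $s\ge2s_0$ and $|y|\le\eta s/2$. So by (9) and Lemma 7(i),

$$\mathbf E_s(Jv^2)\le C_\eta s^{-2}d^2+C_\eta\big(s^{-4}+\mathbf 1_{\{s\le2s_0\}}\big)a^2,$$

with $C_\eta$ independent of $s_0$. Use Lemma 7(ii), and choose first $\eta$ small and then $s_0$ large. The term $j=\theta$ of (11) is then at least $\mathscr F_\theta(a)+\frac12\int Md^2$, and $M-C\rho\ge1/2$ on $[s_0,\infty)$. Lemma 7(i) now gives (10). □

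END OF THE PROOF OF THEOREM 5. Suppose that (3) is nonoscillatory for every $\theta\in\mathscr C$. By Lemma 6, Lemma 8 applies. We have $g'/A\le q$ and, by (8), $1-M\le1-g/A+C\rho$ and

$$\Big|\int(M'-g'/A)a^2\Big|=2\Big|\int(M-g/A)aa'\Big|\le C\int\rho\,\Big(sa'^2+\frac{a^2}s\Big).$$

Thus, for $S>2s_0$, the form $\mathscr F_\theta$ dominates the left side of (5) on $\mathscr A_S$, for a suitable $C_0$. Fix $S$ so large that (5) holds.

The condition $a_\theta(S)=0$ splits $a_\theta$ into a part in $\mathscr A_S$ and a part supported in $[s_0,S]$. On the latter, $\mathscr F_\theta(a)\ge\frac12\int a'^2-C\int a^2$, which is at least $\int a^2$ once finitely many Fourier sine coefficients vanish. So, under finitely many conditions,

$$\tilde Q(u)\ge c\big(\|u\|^2-P(u)\big)+c\sum_\theta\int a_\theta^2s^{-4}\,ds .$$

By density this holds on a subspace of finite codimension in $H^1(\tilde\mu)$. The right side vanishes only for $u=0$, so $\tilde Q$ is positive definite on that subspace.

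If $\mathbf X$ admitted all its NLPCs, we would have $Q\le0$ on the span of the $\varphi_k$, because $\lambda_k^*\ge4/R^2$. By (c), $\tilde Q\le0$ on a subspace of infinite dimension, which is a contradiction. □

## 4. A test on the moment generating function, and two examples

For $\theta\in\mathscr C$ and $0<\varepsilon<R$, Fubini's theorem gives

$$H(\varepsilon):=\varepsilon\,\psi((R-\varepsilon)\theta)=\int e^{-\varepsilon s}\,dg(s).\tag{12}$$

Since $g(s)\le Ce^{Rs}$, the contribution of any fixed half-line $(-\infty,S]$ to $H$, $H'$ and $H''$ stays bounded as $\varepsilon\to0$. Moreover $H(\varepsilon)\to A_\theta$, so that $A_\theta<\infty$ means that $\psi$ grows like a simple pole in the direction $\theta$. We measure the departure from a simple pole by

$$\beta_\theta(t)=R(R-t)\Big(\frac{d^2}{dt^2}\log\psi(t\theta)-\frac1{(R-t)^2}\Big),\qquad0<t<R,$$

and we write $\beta_\theta$ for the limit as $t\uparrow R$, when it exists.

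**THEOREM 9.** *Let $\mathbf X$ have a log-concave density, with $R<\infty$.*

(i) *$\mathbf X$ admits all its NLPCs if $\mathscr C$ is infinite, or if for some $\theta\in\mathscr C$ either $(R-t)\psi(t\theta)$ is unbounded as $t\uparrow R$ or $\liminf_{t\uparrow R}\beta_\theta(t)>1/2$.*

(ii) *$\mathbf X$ has only finitely many NLPCs if, for every $\theta\in\mathscr C$, the limit $\beta_\theta$ exists and is less than $1/2$.*

PROOF. By (12), $\beta_\theta(R-\varepsilon)=R\varepsilon(\log H)''(\varepsilon)\ge0$.

(i) Suppose that (3) is nonoscillatory for every $\theta\in\mathscr C$. By Lemmas 6 and 2, every $A_\theta$ is finite and $\mathscr C$ is finite. Apply $\mathscr E(a)\ge0$ to the function that equals $\sqrt s$ on $[S+1,x]$ and goes linearly to zero at $S$ and at $2x$. This gives

$$\frac R2\int_{S+1}^xs\,q(s)\,ds\le\frac14\log x+O(1).$$

Take $x=1/\varepsilon$, and use $g'\le Aq$ and $q=O(s^{-2})$. Then $-H'(\varepsilon)\le\frac A{2R}\log\frac1\varepsilon+O(1)$, and hence

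$$\int_\varepsilon^{R/2}\beta_\theta(R-h)\,\frac{dh}h=-R\,\frac{H'(\varepsilon)}{H(\varepsilon)}+O(1)\le\Big(\frac12+o(1)\Big)\log\frac1\varepsilon .$$

So $\liminf\beta_\theta(t)\le1/2$, and none of the three hypotheses holds. Theorem 5 gives the assertion.

(ii) Suppose that $\beta_\theta$ exists and is finite. Then $(\log H)'=O(\log\frac1\varepsilon)$, so $A<\infty$ and $\varepsilon H''(\varepsilon)\to A\beta_\theta/R$. Karamata's Tauberian theorem [Feller (1971), Section XIII.5] gives $x^{-1}\int_0^xs^2dg\to A\beta_\theta/R$. Thus $x^{-1}\int_x^{\lambda x}s^2q\,ds\to(\lambda-1)\beta_\theta/R$ for every $\lambda>1$. Since $q$ is monotone, letting $\lambda\downarrow1$ yields

$$s^2q(s)\to\beta_\theta/R.\tag{13}$$

If $\beta_\theta<1/2$, the coefficient in (3) is eventually below $1/(4s^2)$. By comparison with Euler's equation, (3) is nonoscillatory. □

Finite indices also determine how quickly the variances accumulate.

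**THEOREM 10.** *Let $\mathbf X$ have a log-concave density, with $R<\infty$. Suppose that $\beta_\theta$ exists and is finite for every $\theta\in\mathscr C$, and that $\Lambda=\sum_{\theta\in\mathscr C}\sqrt{(2\beta_\theta-1)_+}$ is positive. Then*

$$\lim_{k\to\infty}\frac1k\log\Big(\lambda_k^*-\frac4{R^2}\Big)=-\frac{4\pi}\Lambda .$$

PROOF. By (13), Lemma 8 applies, and $\mathscr C$ is finite. Let $N(\delta)$ be the negative index of $Q(u)+\delta\mathbf Eu^2$, that is, the number of eigenvalues of $L$ below $R^2/4-\delta$.

We use the following fact [Kirsch and Simon (1988)]. The negative index of $\int(a'^2-bs^{-2}a^2+\delta a^2)$ on $\mathscr A_S$, $S>0$, is

$$\Big(\frac1{2\pi}\sqrt{(b-1/4)_+}+o(1)\Big)\log\frac1\delta\qquad\text{as }\delta\to0 .$$

By comparison, the same holds if the three coefficients are $1+o(1)$, $(b+o(1))s^{-2}$ and $\delta(1+o(1))$ as $s\to\infty$, because a bounded interval contributes $O(1)$ to the index.

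By (13), $s^2M'\to\beta_\theta/R$. Since $\int\gamma'=0$, also $s^2M''\to0$, and hence $s^2r'\to0$. So $\mathscr F_\theta(a)+\delta\int Ma^2$ is of the above type, with $b=\beta_\theta/2$. From (10) and (c),

$$N(\delta)\le\Big(\frac\Lambda{4\pi}+o(1)\Big)\log\frac1\delta.$$

For the reverse inequality take $u=e^{Rs/2}a(s)\{1-\alpha(2|y|/(\eta s))\}$, with $a\in\mathscr A_S$ and $S$ large. These functions have disjoint supports for different $\theta$. By (4) and Lemma 2(iii),

$$Q(u)+\delta\mathbf Eu^2\le Q_\theta(a)+\delta\int ga^2+C\int e^{-cs}(a'^2+a^2).$$

After division by $A$, the right side is again of the above type, with $b=\beta_\theta/2$. Therefore $N(\delta)\sim\frac\Lambda{4\pi}\log\frac1\delta$, which is the assertion. □

### 4.1. Spherical densities and a perturbation of them

If $n\ge2$ and $\mathbf X$ is log-concave and spherically symmetric, then either $R=\infty$ or every direction is critical. So $\mathbf X$ always admits all its NLPCs.

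Now let $b>0$ and

$$f(x)\propto\exp(-|x|-b|y|),\qquad x=(s,y)\in\mathbf R\times\mathbf R^{n-1},\quad n\ge2.$$

By Lemma 2(i), $R=1$ and $\mathscr C=\{\pm e_1\}$. Let $\mathbf Y$ have density proportional to $e^{-b|y|}$, so that $\mathbf E|\mathbf Y|^2=n(n-1)/b^2$. Then

$$s\int_s^\infty q=-s\log\mathbf E\exp\Big(s-\sqrt{s^2+|\mathbf Y|^2}\Big).$$

This is at most $n(n-1)/(2b^2)$ by Jensen's inequality, and it tends to that value by dominated convergence.

By Hille (1948), an equation $v''+\kappa v=0$ with $\kappa\ge0$ is nonoscillatory if $s\int_s^\infty\kappa\le1/4$ for large $s$, and oscillatory if the lower limit of this quantity exceeds $1/4$. Hence *$\mathbf X$ admits all its NLPCs if and only if $b<\sqrt{n(n-1)}$.* The Sobolev imbedding is compact for no value of $b$.

### 4.2. The borderline index

Let $b\ge0$ and let a real random variable have density proportional to $\exp(-s+\int_3^sq)$ on $(3,\infty)$, where

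$$q(s)=\frac1{2s^2}+\frac{2b}{s^2\log^2s}.$$

This density is log-concave and $R=1$. Formula (12) gives $\beta=1/2$ for every $b$. The substitution $v=\sqrt s\,z(\log s)$ turns (3) into $z''(t)+bt^{-2}z(t)=0$. So all the NLPCs exist exactly when $b>1/4$, and both outcomes occur at the threshold of Theorem 9.

## 5. Unbounded domains

We return to uniform distributions. Let $n\ge2$ and let $\omega\subset\mathbf R^{n-1}$ be a bounded convex domain. Let $h\colon[0,\infty)\to(0,\infty)$ be Lipschitz and log-concave, with $h(s)\to0$ as $s\to\infty$. Consider the horn

$$\Omega=\{(s,h(s)z):s>0,\ z\in\omega\}.$$

The choice $\omega=(0,1)$ includes all the Adams domains of Salinelli (1998) whose profile is log-concave.

A uniform r.v. on $\Omega$ is not log-concave. It can be written as $\mathbf X=(T,h(T)\mathbf U)$, where $T$ has a log-concave density $f_T\propto h^{n-1}$ and $\mathbf U$ is independent of $T$ and uniform on $\omega$. Its m.g.f. is finite exactly for $t_1<R$, where $R=-\lim_{s\to\infty} f_T'/f_T$. If $R<\infty$, put $q=R+f_T'/f_T$.

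**THEOREM 11.** *Let $\mathbf X$ be uniform on such a horn. Then $\lambda^*_\infty=4/R^2$, and $\mathbf X$ admits all its NLPCs if and only if either $R=\infty$ or* (3) *is oscillatory. The solutions of* (1) *form a basis of $\dot H^1$ if and only if $R=\infty$.*

PROOF. Testing with functions of $T$ gives $\lambda_k^*(\mathbf X)\ge\lambda_k^*(T)$. By Theorems 4 and 5, $\lambda^*_k(\mathbf X)\ge4/R^2$, with strict inequality for every $k$ if $R=\infty$ or (3) is oscillatory.

For $u\in H^1$ put $w(s,z)=u(s,h(s)z)$. Then

$$(\partial_sw)^2\le(1+2h'^2|z|^2)\big((\partial_su)^2+\tfrac12|\nabla_yu|^2\big),\qquad|\nabla_zw|=h|\nabla_yu| .$$

It follows that

$$\mathbf E|\nabla u(\mathbf X)|^2\ge\mathbf E\Big[\frac{(\partial_sw)^2}{1+Ch'^2}+c|\nabla_zw|^2\Big](T,\mathbf U).\tag{14}$$

The right side is the form of $B\otimes I+c\,I\otimes(-\Delta_\omega)$. Here $\Delta_\omega$ is the Neumann Laplacian of $\omega$, whose spectrum is discrete, and $B$ is associated with the form $\int w'^2(1+Ch'^2)^{-1}f_T$. If $R=\infty$, then $B$ has discrete spectrum by Theorem 4, since $h'$ is bounded. Hence $\lambda_\infty^*=0$.

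If $R<\infty$, then $h'$ decays exponentially. For large $S$ and $w=e^{Rs/2}a$ with $a\in\mathscr A_S$, formula (4) gives

$$\int w'^2f_T\ge\Big(\frac{R^2}4-\frac R2q(S)\Big)\int w^2f_T.$$

So the essential spectra of $B$ and of the tensor sum lie in $[R^2/4,\infty)$, and (14) gives $\lambda_\infty^*\le4/R^2$. In both cases the Poincaré inequality follows, since $\Omega$ is connected.

Suppose now that $R<\infty$ and (3) is nonoscillatory. On the same functions $w$, the form of $B-R^2/4$ is at least

$$A\,\mathscr E(a)-\int(A-g)a'^2-C\int e^{-cs}(a'^2+a^2).$$

For large $S$ this is at least $c\int a^2s^{-4}$, by Lemma 6 with $r=0$. Splitting at $S$ as in Section 3, we find that the spectral subspace of $B$ for $[0,R^2/4]$ has finite dimension. The same is true of the tensor sum, since the eigenvalues of $-\Delta_\omega$ tend to infinity. By (14) there is no subspace of infinite dimension on which $Q\le0$, so only finitely many NLPCs exist.

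The last assertion follows as in Theorem 4, because the spectrum of $G$ always contains $0$. □

As an illustration, consider the Adams domains

$$\{(x,y):x>0,\ 0<y<\exp(-x-b/(1+x))\},\qquad0\le b\le1.$$

Here $R=1$ and $q=b/(1+x)^2$. The m.g.f. is never finite everywhere, yet all the NLPCs exist precisely when $b>1/2$.

Some restriction on the profile is needed even to pass from a finite m.g.f. to compactness. Take $h=e^{-\phi}$, where $\phi$ is smooth and increasing, $\phi(x)\ge x^2$, $\phi'(x)\le C(1+x)$ and $\phi(2j+1)-\phi(2j)\le1$ for all integers $j\ge0$. This defines an Adams domain with an everywhere finite m.g.f. However, $h(x+1)/h(x)$ does not tend to $0$, so the compactness condition of Adams and Fournier (1971) fails. That implication in Theorem 10 of Salinelli (1998) therefore needs an additional hypothesis, and Theorem 11 shows that log-concavity of the profile suffices.

## 6. Discussion: extensions and open problems

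For log-concave densities there are three cases. If the m.g.f. is finite everywhere, the NLPCs exist and are complete. If it is not and (3) is oscillatory in some critical direction, they all exist, but they miss the part of the spectrum of $G$ below $4/R^2$. Otherwise only finitely many exist. Theorem 4 also describes, for this class, the nondiscrete spectrum about which Salinelli (1998, Section 6) asked. For horns, essential spectrum and comparisons with a one-dimensional operator go back to Evans and Harris (1989) and Davies and Simon (1992).

Theorem 5 covers every log-concave density with $R<\infty$, whereas the test of Theorem 9 can be inconclusive when $\beta_\theta(t)$ tends to $1/2$ or has no limit.

Several questions remain. We have no explicit bound on the number of NLPCs when it is finite. We do not know the rate of convergence of $\lambda_k^*$ when the singularity of $\psi$ is stronger than a simple pole. Finally, Theorem 4 locates the essential spectrum but does not determine its type.
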